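# Learning Relational Patterns with Probability One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geilke and Zilles proposed learning relational pattern languages from texts generated by random substitutions. Their main theorem concerns learning with confidence $1-\delta$, when related variables form groups of bounded size and each variable is non-empty with constant probability. We determine exactly how far these assumptions can be relaxed. Suppose that a pattern with $n$ variables has groups of size at most $K(n)$ and, in expectation, at least $M(n)$ non-empty variables. Such patterns are learnable over every finite set of recursive relations if and only if $M(n)\to\infty$ and $K(n)=O(M(n))$, and then they are learnable with probability one. The expectation has to be taken after the relations are enforced: we give a counterexample to the literal statement of the earlier theorem. We also prove a criterion for learning under arbitrary positive distributions. It applies to the terminal-free erasing pattern languages over two letters, which are not learnable from arbitrary texts.

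## 1 Introduction

A pattern describes the words obtained by replacing its variables with strings. If these strings must be non-empty, the resulting languages are learnable in the limit from positive data [1]. If variables may be erased, learnability fails over alphabets of size two, three and four [13, 14]. The relational patterns of Geilke and Zilles [5] allow relations other than equality between variables, and they have the same difficulty. Mousawi and Zilles proved non-learnability over two letters for the reversal relation [10] and for the equal-length relation [11].

Randomly drawn examples do not help by themselves. If every distribution on the target language is possible, the learnable indexed families are those learnable from all texts [3, 9]. General positive results use additional information, such as an effective list of candidate distributions [3, 17], or computable lower bounds or monotonicity of word probabilities [8]. Stochastic learning of non-erasing patterns was studied in [15].

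Geilke and Zilles instead let the *substitutions* be random. Their main result [5, Theorem 19] states that the so-called $(k,\pi)$-good patterns are learnable with any confidence $1-\delta<1$, and that one example confines the target to a finite set with that confidence. It rests on two assumptions:

(a) each variable takes part in at most one non-unary relation, of arity at most $k$, and related variables are erased together;

(b) each variable is non-empty with probability greater than $1-\pi$.

We know of no later strengthening of this theorem. Our contributions are the following.

(1) We replace (a) and (b) by a necessary and sufficient condition on group size and on the expected number of non-empty variables (Theorem 5). Under this condition, learning succeeds with probability one and the error probability decays exponentially. In particular, (a) can be dropped entirely if (b) holds for the substitutions that generate the text. For groups of bounded size, (b) can be weakened to any computable lower bound $\omega(1/n)$, where $n$ is the number of variables, but to no bound $O(1/n)$.

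(2) In [5], assumption (b) is stated for the distributions *before* the relations are enforced, while the proof uses it *afterwards*. We show that the literal statement is false when the distributions vary within the class (Proposition 10). We give a valid condition on the distributions before enforcement. For fixed positive distributions, it yields the original statement with $\delta=0$ (Corollary 8).

(3) We introduce a weakening of Angluin's tell-tales that suffices for learning with probability one under all positive distributions (Theorem 12). It covers all erasing patterns whose constants omit two letters, with no bound on repetitions or on erasure probabilities (Corollary 14).

In all our positive results the distributions are unknown to the learner and need not be computable.

## 2 Learning relational pattern languages from likely texts

Let $\Sigma$ be a finite alphabet with at least two letters, and let $\epsilon$ be the empty word. Throughout, $R$ is a finite set of recursive relations over $\Sigma^*$. Its unary members are called *types* and are assumed non-empty. Definitions 1–3 follow [5].

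**Definition 1** A *relational pattern* $P$ over $R$ consists of a string $p$ of constants from $\Sigma$ and pairwise distinct variables, and a set of *constraints* $(r,y_1,\dots,y_j)$, where $r\in R$ has arity $j$ and the $y_i$ are variables of $p$. Each variable $x$ has exactly one unary constraint, its type $t(x)$. A substitution $\theta$ of words for the variables is *valid* if $(\theta(y_1),\dots,\theta(y_j))\in r$ for every constraint. The language of $P$ is $L(P)=\{\theta(p)\mid\theta\text{ valid}\}$.

For convenience we admit the empty pattern, and we identify patterns that differ by a renaming of variables. There are finitely many patterns of each length, and "$w\in L(P)$" is decidable.

Join two variables if they share a constraint. The connected components of this graph are the *groups* of $P$. The *width* of $P$ is the largest size of a group.

**Definition 2** A *probabilistic relational pattern* is a pair $(P,pr)$, where $L(P)\ne\emptyset$ and $pr$ assigns to each type $t$ a distribution $pr_t$ on $t$ that is positive on every word of $t$. Its random substitution is obtained by drawing each $\theta(x)$ independently from $pr_{t(x)}$ and conditioning on validity. Thus a valid $\theta$ has probability

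$$\frac1Z\prod_x pr_{t(x)}(\theta(x)),\tag{1}$$

where $Z\in(0,1]$ is the probability of validity. The pair *generates* the distribution of $\theta(p)$. A *probabilistic text* is a sequence of independent draws from that distribution.

The generated distribution has support $L(P)$. By (1), the restrictions of $\theta$ to different groups are independent. Positivity is not spelled out in [5], but some such assumption is needed: otherwise a variable of type $\Sigma^*$ and the constant $a$ could generate the same text.

**Definition 3** A class of probabilistic relational patterns is *$\delta$-learnable* if some recursive learner, given the growing initial segments of a probabilistic text for any member $(P,pr)$, converges with probability at least $1-\delta$ to a single pattern with language $L(P)$. If $\delta=0$, the class is *almost surely learnable*.

For comparison we recall the hypotheses of [5, Theorem 19]. A pattern is *$k$-simple* if all relations in $R$ have arity at most $k$, each variable occurs in at most one non-unary constraint, and no tuple of a relation contains both empty and non-empty words. Such a pattern has width at most $k$. Let $A_x$ be the intersection, over the constraints on $x$, of the projections of their relations onto the position of $x$. A $k$-simple $(P,pr)$ is *$(k,\pi)$-good* if $pr_{t(x)}(A_x\setminus\{\epsilon\})>(1-\pi)\,pr_{t(x)}(A_x)>0$ for all $x$.

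We use two standard inequalities (see [6]). If $X$ is a sum of $s$ independent random variables with values in $[0,1]$, then

$$\Pr[X\le \mathbb EX/2]\le e^{-\mathbb EX/8},\qquad \Pr[|X-\mathbb EX|\ge\eta s]\le 2e^{-2\eta^2s}.\tag{2}$$

## 3 The learnability threshold

**Definition 4** The *yield* of $(P,pr)$ is the expected number of variables $x$ with $\theta(x)\neq\epsilon$, where $\theta$ has distribution (1). Let $M:\mathbb N_+\to\mathbb Q_{>0}$ and $K:\mathbb N_+\to\mathbb N_+$ be computable, with $K(n)\le n$. The class $\mathcal G_R(M,K)$ consists of all $(P,pr)$ over $R$ that either have no variables, or have $n\geq1$ variables, width at most $K(n)$ and yield at least $M(n)$.

The situation analysed in the proof of [5, Theorem 19] falls within the case $M(n)=(1-\pi)n$, $K(n)=\min(k,n)$. Our main result settles all choices of $M$ and $K$.

**Theorem 5** *For $M,K$ as in Definition 4, the following are equivalent.*

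1. *$M(n)\to\infty$ and $K(n)=O(M(n))$.*
2. *For every $R$, the class $\mathcal G_R(M,K)$ is almost surely learnable.*
3. *For every $R$, the class $\mathcal G_R(M,K)$ is $\delta$-learnable for some $\delta<1/2$, by a learner that need not be recursive.*

*In statement 2, the probability that the learner has not converged after $s$ examples can be made $O(e^{-\alpha s})$, where $\alpha>0$ and the implied constant depend on the target.*

Clearly 2 implies 3. We prove here that 1 implies 2, and in Section 4 that 3 implies 1. As in [5], we begin by relating the length of an example to the number of variables.

**Lemma 6** *If $(P,pr)\in\mathcal G_R(M,K)$ has $n\ge1$ variables, then a random example $w$ satisfies*
$$\Pr[\,|w|\le M(n)/2\,]\le e^{-M(n)/(8K(n))}.$$

*Proof.* The number $Y$ of non-empty variables is a sum of independent contributions of the groups, each in $[0,K(n)]$. Apply (2) to $Y/K(n)$, and use $|w|\ge Y$ and $\mathbb EY\ge M(n)$. □

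A size bound taken from the first example can be wrong, while a bound taken from the longest example can grow forever. Our learner therefore uses a quantile of the observed lengths.

*Proof of Theorem 5, 1 ⇒ 2.* Fix an integer $C$ with $K(n)\le CM(n)$ for all $n$, and a rational $\gamma$ with $0<2\gamma\le1-e^{-1/(8C)}$. Let $\mathcal H(B)$ be the set of patterns that have at most $B$ occurrences of constants, and whose number $n$ of variables satisfies $n=0$ or $M(n)\le2B$. This set is finite because $M(n)\to\infty$, and membership in it is decidable. Let $P_1,P_2,\dots$ be an effective list of all patterns over $R$.

Given $s$ examples, the learner proceeds as follows.

1. Let $B_s$ be the $\lceil\gamma s\rceil$-th largest of their lengths, counted with multiplicity.
2. Among the $P_i\in\mathcal H(B_s)$ with $i\le s$ whose languages contain all examples, select the first one that generates the fewest words of length at most $s$. If there is none, output $P_1$.
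3. Output the first $P_j$ whose language agrees with the selected language on all words of length at most $s$.

Let the target $(P,pr)$ have $n$ variables and language $L$. Choose $B^*$ with $\Pr[|w|>B^*]\le\gamma/2$. For each $Q\in\mathcal H(B^*)$ with $L\not\subseteq L(Q)$, fix a word in $L\setminus L(Q)$. Consider the following events:

- if $n\ge1$, at least $\gamma s$ examples are longer than $M(n)/2$;
- fewer than $\gamma s$ examples are longer than $B^*$;
- all the fixed words have appeared.

By Lemma 6, for $n\geq1$ an example is longer than $M(n)/2$ with probability at least $2\gamma$. So by (2) the first two events fail with probability exponentially small in $s$. The same holds for the third, which concerns finitely many words of positive probability.

Suppose all three events occur. Every example is at least as long as the number of constants in $P$, so
$$P\in\mathcal H(B_s)\subseteq\mathcal H(B^*).$$
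Moreover, every candidate in step 2 generates a superset of $L$.

For all $s$ beyond a bound depending only on the target, $P$ is among $P_1,\dots,P_s$, and every proper superset of $L$ generated by a member of $\mathcal H(B^*)$ has an additional word of length at most $s$. Then step 2 selects a pattern for $L$. Let $j^*$ be the least index of a pattern for $L$. For large $s$, each $L(P_j)$ with $j<j^*$ differs from $L$ on a word of length at most $s$, so step 3 outputs $P_{j^*}$.

Hence the output at stage $s$ differs from $P_{j^*}$ with probability $O(e^{-\alpha s})$ for some $\alpha>0$. Summing over all stages from $s$ on proves the claimed rate and almost sure convergence. □

The early reduction to finitely many candidates also extends to this setting.

**Proposition 7** *Let $M(n)\to\infty$, $K(n)\le CM(n)$ for all $n$, and $\delta\in(0,1)$. The first $\lceil8C\ln(1/\delta)\rceil$ examples for a target in $\mathcal G_R(M,K)$ determine a finite set that contains the target pattern with probability at least $1-\delta$. If $K(n)=o(M(n))$, one example suffices. If $M$ is non-decreasing, a complete list of the set can be computed.*

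*Proof.* For the first claim take $\mathcal H(B)$, where $B$ is the largest observed length, and apply Lemma 6 to each example. For the second, choose $n_\delta$ such that the bound in Lemma 6 is at most $\delta$ for $n>n_\delta$. Given $w$, take $\mathcal H(|w|)$ together with all patterns of length at most $|w|+n_\delta$. For non-decreasing $M$, one lists $\mathcal H(B)$ after finding the first $n$ with $M(n)>2B$. □

The last two conditions in the next corollary refer only to the distributions $pr_t$, before conditioning.

**Corollary 8** *The following classes are almost surely learnable.*

1. *For any $R$ and $\beta>0$: all $(P,pr)$ whose yield is at least $\beta$ times their number of variables, with no restriction on the constraints.*
2. *For $R$ consisting of the type $\Sigma^*$ and the relations of equality, reversal and equal length: all $(P,pr)$ in which some letter is at least as probable as $\epsilon$.*
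3. *For any $R$, $k$ and $\eta>0$: all $(P,pr)$ of width at most $k$ with $pr_t(u)\ge\eta$ for all types $t$ and all $u\in U\cap t$. Here $U$ is a suitable finite set depending only on $R$ and $k$.*

*In particular, for every fixed $pr$, the class of all patterns of width at most $k$ is almost surely learnable.*

*Proof.* We may take $\beta,\eta$ rational and at most 1. Statement 1 is Theorem 5 with $M(n)=\beta n$ and $K(n)=n$.

In statement 2, a group is either erased completely or has no empty variable. Let $a$ be a letter at least as probable as $\epsilon$. Replacing every variable of the group by $a$ is valid, and by (1) it is at least as probable as erasing the group. So statement 1 applies with $\beta=1/2$.

For statement 3, there are only finitely many constraint systems on at most $k$ variables. For each that has a solution with a non-empty entry, fix one such solution. Let $U$ consist of all their entries. Delete from the target those groups that are always erased; this does not change the generated distribution. If $n$ variables remain, they form at least $n/k$ groups. Each group takes its fixed solution with probability at least $\eta^k$, since conditioning only increases the probability of a solution. Statement 1 applies with $\beta=\eta^k/k$. Finally, every fixed $pr$ satisfies the hypothesis for some $\eta>0$. □

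## 4 Non-learnability beyond the threshold

Let $d$ denote total variation distance. The following lemma is a category argument of the kind familiar from hypothesis testing; compare Dembo and Peres [4].

**Lemma 9** *Let $L$ be an infinite language, and let $\mathcal A$ be a non-empty set of distributions whose supports are proper subsets of $L$. Suppose that*

$(*)$ *for all $D\in\mathcal A$, $w\in L$ and $\eta>0$ there is $D'\in\mathcal A$ with $d(D,D')<\eta$ and $D'(w)>0$.*

*Let $\mathcal A^+$ be the set of distributions in the closure $\overline{\mathcal A}$ that have support $L$. If $\delta<1/2$, no learner identifies the support of every $D\in\mathcal A\cup\mathcal A^+$ with probability at least $1-\delta$.*

*Proof.* Suppose a learner does. Let $f_s(D)$ be the probability that its hypothesis after $s$ draws from $D$ generates $L$. Then $|f_s(D)-f_s(D')|\le s\,d(D,D')$. Also, $\limsup_s f_s(D)\le\delta$ on $\mathcal A$, and $\liminf_s f_s(D)\ge1-\delta$ on $\mathcal A^+$.

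Write $L=\{w_1,w_2,\dots\}$. Each set
$$\{D\in\overline{\mathcal A}\mid D(w_j)>0\text{ and }f_s(D)<1/2\text{ for some }s\ge j\}$$
is open in the complete metric space $\overline{\mathcal A}$, and it is dense by $(*)$. By Baire's theorem, some $D$ lies in all these sets. Then $D\in\mathcal A^+$ and $\liminf_s f_s(D)\le1/2$, a contradiction. □

*Proof of Theorem 5, 3 ⇒ 1.* Suppose statement 1 fails, and let $a,b$ be distinct letters. Either $M$ is bounded on an infinite set, or $M(n)/n\le M(n)/K(n)\to0$ along an infinite set. In both cases there is $n_0$ with $M(n_0)\le n_0-1$.

It suffices to find $L$ and $\mathcal A$ as in Lemma 9 such that members of $\mathcal G_R(M,K)$ generate all distributions in $\mathcal A$, for some $R$ containing the types $L$ and $\{b\}$. To see this, prefix every word by $b^{n_0-1}$. For distributions in $\mathcal A$, we do so by adding constants to the pattern. For $D\in\mathcal A^+$, we use $y_1\cdots y_{n_0-1}x$, where the $y_i$ have type $\{b\}$, the variable $x$ has type $L$, and $pr_L=D$. This pattern has width 1 and yield at least $n_0-1\geq M(n_0)$. A learner for $\mathcal G_R(M,K)$ would thus contradict Lemma 9.

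*Case 1: $M(n)\not\to\infty$.* Choose $\lambda>0$ and an infinite set $I$ such that $M(n)\le\lambda/2$ and $n\ge\lambda$ for all $n\in I$. Let $L=\{a,b\}^*$ and $R=\{a^*,b^*,L,\{b\}\}$.

For $c=c_1\cdots c_n\in\{a,b\}^n$, divide $[0,1)$ into $n$ equal half-open cells, and let $\chi_c$ be the function with value $c_i$ on the $i$-th cell. Let $\xi_1<\dots<\xi_N$ be the points of a Poisson process of rate $\lambda$ on $[0,1)$. Let $D_c$ be the distribution of
$$\chi_c(\xi_1)\cdots\chi_c(\xi_N),$$
and put $\mathcal A=\{D_c\mid |c|\in I\}$.

The numbers of points in the cells are independent Poisson variables with mean $\lambda/n$. Hence $D_c$ is generated by $x_1\cdots x_n$, where $x_i$ has type $c_i^*$ and both types $a^*,b^*$ carry this Poisson distribution on lengths. The width is 1, and for $n\in I$ the yield is
$$n(1-e^{-\lambda/n})\ge\lambda/2\ge M(n).$$
The support $c_1^*\cdots c_n^*$ omits $(ab)^n$.

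To verify $(*)$, let $w\in L$ and take $n'\in I$ with $n'\ge|w|$. Let $c'\in\{a,b\}^{n'}$ begin with $w$, and put $c'_i=\chi_c((i-1)/n')$ for $i>|w|$. Then $D_{c'}(w)>0$. The functions $\chi_c$ and $\chi_{c'}$ differ on at most $|w|+n$ cells of length $1/n'$. If the same process is used for both, the two words agree unless a point falls in one of those cells. Thus
$$d(D_c,D_{c'})\le\lambda(|w|+n)/n',\tag{3}$$
which tends to 0 as $n'$ grows.

*Case 2: $M(n)\to\infty$, but $K(n)/M(n)$ is unbounded.* Along some infinite set $I$ we have $M(n)/K(n)\to0$ and $K(n)\to\infty$. Put $z_i=a^{i(i+1)/2}$ and $L=\{z_i\mid i\ge0\}$. Let $R$ consist of the types $a^*$, $\{\epsilon,a\}$, $\{\epsilon\}$, $L$, $\{b\}$ and the relation
$$r=\{(a^i,\epsilon)\mid i\ge0\}\cup\{(a^i,a^{i+1})\mid i\ge1\}.$$

For $n\in I$ and $\kappa=K(n)$, consider $x_1\cdots x_n$ with the constraints $(r,x_i,x_{i+1})$ for $i<\kappa$. Give $x_1$ type $\{\epsilon,a\}$, give $x_2,\dots,x_\kappa$ type $a^*$, and give the other variables type $\{\epsilon\}$. The width is $\kappa$. The valid substitutions are $\theta_0,\dots,\theta_\kappa$, where $\theta_i$ maps $x_j$ to $a^j$ for $j\le i$ and erases the rest. The substitution $\theta_i$ produces $z_i$, and by (1),
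$$\frac{\Pr[\theta_i]}{\Pr[\theta_{i-1}]}=\frac{pr_{t(x_i)}(a^i)}{pr_{t(x_i)}(\epsilon)}\qquad(1\le i\le\kappa).$$
The numerators concern distinct words, so these ratios can be given arbitrary positive values. Hence the pattern can generate every distribution $D$ with support $\{z_0,\dots,z_\kappa\}$. Its yield is then at least $\kappa D(z_\kappa)$.

Let $\mathcal A$ consist of all $D$ that, for some $n\in I$, have support $\{z_0,\dots,z_{K(n)}\}$ and satisfy $D(z_{K(n)})\ge M(n)/K(n)$. This set is non-empty, and its members are generated within $\mathcal G_R(M,K)$.

Given $D\in\mathcal A$, $w\in L$ and $\eta\in(0,1)$, choose $n\in I$ such that $M(n)/K(n)\le\eta/4$ and $\{z_0,\dots,z_{K(n)}\}$ contains $w$ and the support of $D$. Mix $D$, the uniform distribution on this set, and the point mass at $z_{K(n)}$, with weights $1-\eta/2$, $\eta/4$ and $\eta/4$. The mixture verifies $(*)$. □

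Definition 4 measures erasure after conditioning on the constraints. Conditioning on equality can turn a rarely erased variable into one that is almost always erased, and this leads to a counterexample to the literal statement of [5, Theorem 19].

**Proposition 10** *Let $R$ consist of equality and the types $a^*$, $b^*$ and $L=\{aa,bb\}^*$. For every $\pi\in(0,1)$ and $\delta<1/2$, the class of all $(2,\pi)$-good patterns over $R$ is not $\delta$-learnable, even by a non-recursive learner.*

*Proof.* We modify Case 1 above. Let $\Lambda$ be a finite measure on $\mathbb N_+$ with finite support, with $\Lambda(1)>0$, and with total mass $\lambda\ge\ln(2/\pi)$. Take a Poisson process on $[0,1)\times\mathbb N_+$ whose intensity is the product of Lebesgue measure and $\Lambda$. For $c\in\{a,b\}^n$, read the points $(\xi,j)$ in increasing order of $\xi$, writing $\chi_c(\xi)^{2j}$ for each. The resulting distribution $D_{c,\Lambda}$ has support $(c_1c_1)^*\cdots(c_nc_n)^*\subsetneq L$.

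Let $g(j)$ be the probability that the second coordinates of the points in a given cell sum to $j$. All $g(j)$ are positive. This sum has finite exponential moments, so $\sum_j\sqrt{g(j)}<\infty$. Consider
$$x_1x_1'\cdots x_nx_n',$$
where $x_i,x_i'$ have type $c_i^*$ and are constrained to be equal. Give $a^j$ and $b^j$ probability proportional to $\sqrt{g(j)}$ in their respective types. By (1), the pair $(x_i,x_i')$ equals $(c_i^j,c_i^j)$ with probability $g(j)$, so the pattern generates $D_{c,\Lambda}$. It is 2-simple, and $A_x=t(x)$ for every variable. It is therefore $(2,\pi)$-good provided that
$$\sum_{j\ge0}\sqrt{g(j)/g(0)}>1/\pi.\tag{4}$$
Let $\mathcal A$ be the set of the $D_{c,\Lambda}$ for which (4) holds.

Given any $c$, $\Lambda$ and $\eta>0$, add mass $\eta/J$ to $\Lambda$ at each of $1,\dots,J$. This superimposes an independent process with $\eta$ expected points. So it moves $D_{c,\Lambda}$ by at most $\eta$, and it preserves the support. By considering cells with exactly one point, we see that the new $g$ satisfies $g(j)/g(0)\ge\eta/(Jn)$ for $1\le j\le J$. The sum in (4) is then at least $\sqrt{\eta J/n}$, so (4) holds for large $J$. In particular, $\mathcal A\ne\emptyset$.

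For $(*)$, let $w\in L$ arise from $w'$ by doubling each letter. First change $c$ to a long $c'$ beginning with $w'$, as in Case 1. The coupling behind (3) applies unchanged. Then enforce (4) by the perturbation just described.

Finally, $D_{c,\Lambda}(\epsilon)=e^{-\lambda}\le\pi/2$, so $D(\epsilon)\le\pi/2$ for all $D\in\mathcal A^+$. Each such $D$ is generated by a single variable of type $L$, and this pattern is $(2,\pi)$-good. Lemma 9 completes the proof. □

## 5 Learning under arbitrary positive distributions

Theorem 5 is optimal as a statement about all $R$. For particular classes of patterns, no bound on yield or width is needed.

A *restriction* is a family $S=(S_t)$ with $S_t\subseteq t$ for each type $t$. Let $L_S(P)$ be the set of words $\theta(p)$ such that $\theta$ is valid and $\theta(x)\in S_{t(x)}$ for all $x$.

**Definition 11** Let $\mathcal C$ be a set of relational patterns. A finite set $T\subseteq\Sigma^*$ is a *substitution tell-tale* for $P$ in $\mathcal C$ if, for every $Q\in\mathcal C$ and every restriction $S$ with $T\cap t\subseteq S_t$ for all $t$,
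$$L(Q)=L_S(P)\quad\text{implies}\quad L(Q)=L(P).$$

A tell-tale in Angluin's sense [2] is a finite subset of $L(P)$ contained in no proper sublanguage from the class. The factors of its words form a substitution tell-tale. Definition 11 asks for less, since it concerns only sublanguages obtained by shrinking types.

**Theorem 12** *Let $\mathcal C=\{P_1,P_2,\dots\}$ be an effective list of patterns over $R$. Suppose that a substitution tell-tale $T_i$ for $P_i$ in $\mathcal C$ can be enumerated uniformly in $i$. Then the class of all $(P,pr)$ with $P\in\mathcal C$ is almost surely learnable.*

The learner outputs the first hypothesis that passes a statistical test, in the spirit of [3, 4, 8]. Our test quantifies over the unknown distributions.

*Proof.* For each type $t$ and each $u\in t$, introduce a real unknown $\varphi_t(u)$. With $p_i$ the string of $P_i$, put
$$F_{i,w}(\varphi)=\sum_{\substack{\theta\text{ valid for }P_i\\ \theta(p_i)=w}}\ \prod_x\varphi_{t(x)}(\theta(x)).$$
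This is a polynomial in finitely many unknowns, computable from $i$ and $w$. Let $w_1,w_2,\dots$ be an effective list of $\Sigma^*$. Let $D_s$ be the empirical distribution of the first $s$ examples, and let $T_{i,s}$ be the part of $T_i$ enumerated in $s$ steps.

A pair $(i,N)\in\mathbb N_+^2$ *passes at stage $s$* if there are $c\in[1,N]$ and values $\varphi_t(u)\in[0,1]$ such that

- $\varphi_t(u)\ge1/N$ for all $t$ and all $u\in T_{i,s}\cap t$, and
- $|cF_{i,w_j}(\varphi)-D_s(w_j)|\le s^{-1/3}$ for all $j\le s$.

Only finitely many unknowns matter, so passing is decidable by Tarski's decision procedure for the ordered field of reals [16]. Fix an effective list of all pairs. At stage $s$, the learner outputs $P_i$ for the first passing pair $(i,N)$ among the first $s$ pairs, or $P_1$ if none passes.

Let $D$ be the distribution generated by the target. By (2), the probability that $|D_s(w_j)-D(w_j)|>s^{-1/3}$ for some $j\le s$ is at most $2s\exp(-2s^{1/3})$. These bounds are summable, so almost surely this happens for only finitely many $s$. Fix a text with that property.

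Call $(i,N)$ *exact* if some $c,\varphi$ satisfy the bounds above, with $T_i$ in place of $T_{i,s}$, and $cF_{i,w}(\varphi)=D(w)$ for all $w$. By (1), the target provides an exact pair: take $\varphi=pr$, $c=1/Z$ and $N$ large. Every exact pair passes at all sufficiently late stages.

Conversely, suppose $(i,N)$ passes infinitely often. Its witnesses lie in a countable product of compact intervals, so a subsequence converges coordinatewise. Eventually $T_{i,s}=T_i$, and each $F_{i,w}$ is continuous in finitely many coordinates. The limit therefore shows that $(i,N)$ is exact.

It follows that the learner converges to $P_i$ for the first exact pair $(i,N)$. Take a witness $\varphi$ and put $S_t=\{u\in t\mid\varphi_t(u)>0\}$. Then $T_i\cap t\subseteq S_t$. All summands of $F_{i,w}(\varphi)$ are non-negative, so $L_S(P_i)$ is the support of $D$, which is the target language. By Definition 11, this language equals $L(P_i)$. □

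Now let $R$ consist of the type $\Sigma^*$ and equality. Writing each group as one repeated variable turns a relational pattern into an ordinary erasing pattern. We use that notation below, and we view a restriction as a single set $S\subseteq\Sigma^*$.

The next proof uses markers $ab^ja$, a device from the work on inclusion and equivalence of pattern languages in [7, 12]. The additional difficulty here is that only words from $S$ may be substituted, and $S$ is not assumed to contain any long word.

**Lemma 13** *If at least two letters of $\Sigma$ do not occur in the pattern $p$, then $\Sigma\cup\{\epsilon\}$ is a substitution tell-tale for $p$ in the class of all erasing patterns.*

*Proof.* Let $S\supseteq\Sigma\cup\{\epsilon\}$ and $L(q)=L_S(p)$. We must show $L(p)\subseteq L(q)$. We may assume that $p$ contains variables, say $x_1,\dots,x_\nu$. Let $a,b$ be two letters absent from $p$, and let $m$ be the least number of occurrences of a variable in $p$.

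Erasing all variables of $p$ gives the unique shortest word $w_0$ of $L_S(p)$. Hence erasing all variables of $q$ gives $w_0$ too, and $a,b$ do not occur in $q$. The second smallest length in $L_S(p)$ is $|w_0|+m$. Hence $q$ has a variable $y$ with exactly $m$ occurrences.

Call $e_j=ab^ja$, for $j\geq1$, a *marker*. A substitution factorizes the resulting word into the images of the symbols of the pattern. We call the boundaries between these images *cuts*. Distinct marker occurrences in a word overlap in at most one letter, so a cut splits at most one of them. Put $h=|p|+|q|$.

First, we find suitable words in $S$. Choose pairwise disjoint sets $J_1,\dots,J_\nu\subset\mathbb N_+$, each of size $|p|(h+1)$. Obtain $z_i$ from $q$ by replacing $y$ with the concatenation of the $e_j$, $j\in J_i$, and erasing the other variables. Then $e_j$ occurs in $z_i$ exactly $m$ times if $j\in J_i$, and not at all otherwise.

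Since $z_i\in L_S(p)$, we have $z_i=\theta_i(p)$ for some $\theta_i$ with values in $S$. The constants of $p$ already account for all $|w_0|$ letters of $z_i$ outside $\{a,b\}$. So the values of $\theta_i$ lie in $\{a,b\}^*$.

There are fewer than $|p|$ cuts, so for at least $|p|h$ indices $j\in J_i$ no occurrence of $e_j$ is split. Each such $e_j$ occurs in $\theta_i(x)$ for some variable $x$. It occurs there exactly once, since $x$ occurs at least $m$ times in $p$. By the pigeonhole principle, there are a value $u_i\in S\cap\{a,b\}^*$ of $\theta_i$ and a set $J_i'\subseteq J_i$ of size $h$ such that each $e_j$, $j\in J'_i$, occurs exactly once in $u_i$. These markers do not occur in $u_l$ for $l\ne i$, because $u_l$ is a factor of $z_l$.

Second, we substitute these words simultaneously. Let $\theta(x_i)=u_i$ and $z=\theta(p)$. Then $z\in L_S(p)=L(q)$, so $z=\theta'(q)$ for some $\theta'$. The two factorizations of $z$ have fewer than $h$ cuts in total. For each $i$ we can therefore choose $j_i\in J_i'$ such that neither factorization splits any occurrence of $e_{j_i}$.

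For a word $u$, define a string $\rho(u)$ by reading $u$ from left to right. Write $x_i$ for each occurrence of $e_{j_i}$, copy each letter outside $\{a,b\}$, and write nothing else. Since no chosen marker is split, $\rho(z)$ can be computed factor by factor along either factorization. The first gives $\rho(z)=p$, because $\rho(u_i)=x_i$. The second gives $\rho(z)=\psi(q)$, where the morphism $\psi$ fixes constants and maps each variable $y'$ to $\rho(\theta'(y'))$. Thus $p=\psi(q)$, and so $L(p)\subseteq L(q)$. □

**Corollary 14** *The erasing patterns whose constants omit at least two letters of $\Sigma$ are almost surely learnable, by a single learner, under all positive distributions on $\Sigma^*$.*

*Proof.* Combine Theorem 12 and Lemma 13. □

The corollary also holds if each repeated variable is drawn once and copied, instead of being conditioned on equality. In the proof of Theorem 12, the products defining $F_{i,w}$ then have one factor per group, and nothing else changes.

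For $|\Sigma|=2$, Corollary 14 concerns the terminal-free patterns. Their languages are not learnable from arbitrary texts [13], and hence not under arbitrary distributions on the target language [3, 9]. Under random substitutions they are learnable, however often variables repeat and however likely they are to be erased.

## 6 Conclusion

We characterized the bounds on width and yield under which probabilistic relational patterns are learnable over all finite sets of recursive relations. The yield must tend to infinity and be at least proportional to the width. When this holds, learning succeeds with probability one. Otherwise, for suitable relations, no learner achieves a confidence above $1/2$. This extends the main theorem of [5] to its full range and corrects its hypothesis.

Substitution tell-tales remove both bounds for particular classes, including one that is not learnable from arbitrary texts. We leave open whether Corollary 14 extends to all erasing patterns. Corollary 8 covers them whenever some letter is at least as probable as the empty word.

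## References

1. D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.*, 21:46–62, 1980.
2. D. Angluin. Inductive inference of formal languages from positive data. *Inform. Control*, 45:117–135, 1980.
3. D. Angluin. Identifying languages from stochastic examples. Technical Report YALEU/DCS/RR-614, Yale University, 1988.
4. A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 22:106–117, 1994.
5. M. Geilke and S. Zilles. Learning relational patterns. In *ALT*, 2011.
6. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
7. T. Jiang, A. Salomaa, K. Salomaa, and S. Yu. Decision problems for patterns. *J. Comput. Syst. Sci.*, 50:53–63, 1995.
8. S. Kapur and G. Bilardi. Language learning from stochastic input. In *COLT*, 1992.
9. S. Kapur and G. Bilardi. Learning of indexed language families from stochastic input. In *CATS*, 1996.
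10. S. M. Mousawi and S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.
11. S. M. Mousawi and S. Zilles. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.
12. E. Ohlebusch and E. Ukkonen. On the equivalence problem for E-pattern languages. *Theor. Comput. Sci.*, 186:231–248, 1997.
13. D. Reidenbach. A non-learnable class of E-pattern languages. *Theor. Comput. Sci.*, 350:91–102, 2006.
14. D. Reidenbach. Discontinuities in pattern inference. *Theor. Comput. Sci.*, 397:166–193, 2008.
15. P. Rossmanith and T. Zeugmann. Stochastic finite learning of the pattern languages. *Mach. Learn.*, 44:67–91, 2001.
16. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
17. P. Vitányi and N. Chater. Identification of probabilities. arXiv:1708.01611, 2017.
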